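# The Price of a Worst-Case Guarantee in Linear Bandits Is a Factor $\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling and Greedy do well on typical linear bandit instances and badly on a few. Luo and Bayati proposed to detect the bad instances from data and correct course, so as to gain the minimax regret $\tilde O(d\sqrt T)$ without losing typical performance. We determine how far this is possible under Gaussian noise. On a fixed action set, any policy can be made minimax optimal while its average regret on every Gaussian neighborhood of a chosen size grows by a factor $\tilde O(\sqrt d)$, plus a warm-start cost. No method achieves a smaller factor, up to logarithms. There is an action set on which Thompson sampling has Bayesian regret at most $\sqrt{dT}$, while every minimax optimal policy has Bayesian regret $\tilde\Omega(d\sqrt T)$. More generally, adding a worst-case guarantee $W$ to a typical regret $B$ costs $\min\{\sqrt d\,B,\ d^2T/W\}$, up to logarithms, whenever this exceeds $B$.

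## 1. Introduction

In the stochastic linear bandit problem, a decision-maker picks actions in $\mathbb R^d$ for $T$ rounds and sees noisy rewards that are linear in an unknown parameter $\theta^\star$. A policy can be judged by its worst-case regret or by its regret averaged over a prior. The first is a guarantee. The second is what simulations with random parameters measure.

The two criteria favor different algorithms. OFUL attains the minimax rate $\tilde O(d\sqrt T)$ (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Linear Thompson sampling (LinTS) attains this rate on average (Russo and Van Roy 2014) and often does much better, but its regret can be linear (Hamidi and Bayati 2020). Inflating its posterior gives the weaker guarantee $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal 2013, Abeille and Lazaric 2017).

Luo and Bayati (2023) proposed a way to satisfy both criteria. They run a base policy, bound its regret from the data, and substitute OFUL actions when the bound is large. They prove minimax optimality and show by simulation that the good behavior of the base policy survives. Two questions remain. Can a valid data-driven bound be as small as the true regret on typical instances? How much typical performance must be given up for a worst-case guarantee? This paper makes the following *contributions*.

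1. We give a data-driven regret bound for any base policy and any action sets fixed in advance. It holds for every parameter, and on average it is within a constant factor of the true regret. It requires a pilot estimate, and the base policy must see noise of variance $\tilde O(\sqrt d)$ (Theorem 1).

2. On a fixed action set, we use this bound to make any policy minimax optimal at a factor $\tilde O(\sqrt d)$ in typical regret. With polynomially many actions the factor is polylogarithmic (Theorem 2).

3. We prove a matching lower bound for all policies, with LinTS as the benchmark (Theorem 3). This determines the whole trade-off up to logarithms (Corollary 1).

For example, let $T\ge d^4$ be polynomial in $d$. On one action set, LinTS has Bayesian regret at most $\sqrt{dT}$, while a guarantee $W\in[d\sqrt T,\ d^{3/2}\sqrt T]$ forces Bayesian regret $\tilde\Omega(d^2T/W)$. A minimax optimal policy therefore loses a factor $\sqrt d$ against LinTS on average. A policy that matches LinTS on average loses a factor $\sqrt d$ against OFUL in the worst case.

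### 1.1. Other Related Literature

Three lines of work are closest to ours.

The first makes randomized exploration minimax optimal, by changing the sampler (Zhang 2022, Gopalan 2026) or by assuming curvature (Abeille et al. 2025). These results compare regret with the rate $d\sqrt T$. We compare it with what the base policy achieves on the same action set, which can be far smaller.

The second studies trade-offs between instances. Minimizing Bayes risk under a worst-case constraint goes back to Hodges and Lehmann (1952). Lattimore (2015) and Marinov and Zimmert (2021) find Pareto frontiers for bandits that favor one arm or one small policy class. Our lower bound needs no such special family: its prior is an isotropic Gaussian. Proposition 2 is a routine use of the reward test in regret balancing (Pacchiano et al. 2020).

The third supplies tools. Dann et al. (2019) study certificates for an optimistic algorithm. Bounding an optimality gap by re-solving on independent data is due to Mak et al. (1999), and our splitting of rewards is data fission (Leiner et al. 2025). Definition 1 follows smoothed analysis (Spielman and Teng 2004). The lower bound adapts soft covering (Wyner 1975, Han and Verdú 1993) to an observer who knows the code and chooses measurements adaptively.

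## 2. Setup and Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change between lines. Constants with subscripts are fixed. The standard normal density and tail are $\varphi$ and $\bar\Phi$. For $z\ge0$ we use $\varphi(z)\le(1+z)\bar\Phi(z)$ and $2\bar\Phi(z)\le e^{-z^2/2}$. Throughout, $T>d\ge2$.

**Problem formulation and assumptions.** In round $t$, a policy picks $x_t\in\mathcal X_t$ and receives $r_t=\langle x_t,\theta^\star\rangle+\varepsilon_t$. Its *history* consists of its random seed and its rewards. Define
$$\rho_t(\theta)=\max_{x\in\mathcal X_t}\langle x-x_t,\theta\rangle,\qquad \mathcal R(t)=\sum_{s\le t}\rho_s(\theta^\star).$$

**Assumption 1 (Action sets).** The sets $\mathcal X_t$ are nonempty compact subsets of the unit ball, fixed in advance.

**Assumption 2 (Gaussian noise).** The $\varepsilon_t$ are independent standard normal variables.

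The *worst-case regret* of a policy $\mathcal A$, and its *typical regret* under a prior $\Pi$, are
$$\mathsf W(\mathcal A)=\sup_{\|\theta\|\le2}\mathbb E_\theta\mathcal R(T),\qquad \mathsf B_\Pi(\mathcal A)=\int\mathbb E_\theta\mathcal R(T)\,d\Pi(\theta).$$

**Definition 1.** Let $\lambda\ge d$. A prior $\Pi$ is *$\lambda$-smooth* if $\int e^{\|\theta\|^2/8}d\Pi\le2$ and $\Pi$ is the law of $\theta_0+\lambda^{-1/2}Z$, where $Z$ is standard Gaussian and $\theta_0$ is any independent random vector.

Every neighborhood $\mathcal N(\theta_0,I/\lambda)$ with $\|\theta_0\|\le1$ is $\lambda$-smooth. So is the standard prior $\Pi_0=\mathcal N(0,I/d)$, for every $\lambda\ge d$.

Put $S=5\sqrt{\log T}$. A smooth prior has $\mathbb E\|\theta^\star\|^2\le6$ and $\mathbb P[\|\theta^\star\|>S]\le T^{-2}$. By Cauchy–Schwarz, an event of probability at most $T^{-2}$ contributes at most $5$ to typical regret.

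### 2.1. LinTS and OFUL

By LinTS we mean exact posterior sampling under $\Pi_0$. With $\Sigma_t=(dI+\sum_{s<t}x_sx_s^\top)^{-1}$ and $\hat\theta_t=\Sigma_t\sum_{s<t}x_sr_s$, it draws $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\Sigma_t)$ and plays a best action for $\tilde\theta_t$.

**Proposition 1 (from Theorem 2 and Lemma 11 in Abbasi-Yadkori et al. 2011).** Run OFUL with ridge parameter $1$, norm bound $S$ and confidence level $T^{-2}$. If $\|\theta^\star\|\le S$, then with probability at least $1-T^{-2}$, $\mathcal R(t)\le C_0d\sqrt t\log T$ for all $t\le T$.

We take $C_0\ge10$ and write $W_0=C_0d\sqrt T\log T$.

## 3. A Data-Driven Regret Bound That Is Tight on Average

Let $K\le\infty$ be a known bound on the number of actions per round. Set
$$m=\lceil24\log T\rceil,\qquad k=\Big\lceil\min\big\{\sqrt{2d\log T}+2\log T,\ 3\log(KT^2)\big\}\Big\rceil,\qquad L=mk.$$
Thus $L=\tilde O(\min\{\sqrt d,\log K\})$.

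We split each reward into $m+1$ parts. Let $p_0=1/(L+1)$ and $p_1=\dots=p_m=k/(L+1)$, which sum to one. In each round, draw independent $\xi_i\sim\mathcal N(0,1/p_i)$ and put
$$r_t^{(i)}=r_t+\xi_i-\bar\xi,\qquad \bar\xi=\sum_{j=0}^mp_j\xi_j .$$
The variable $\bar\xi$ is standard normal and independent of $(\xi_i-\bar\xi)_i$. Hence the parts carry independent Gaussian noise of variances $1/p_i$. The base policy sees only $r_t^{(0)}$.

We also need a *pilot estimate* with law $\mathcal N(\theta^\star,I/(L\lambda))$, obtained from separate data. Split it in the same way into independent $\bar\theta^{(1)},\dots,\bar\theta^{(m)}\sim\mathcal N(\theta^\star,I/(k\lambda))$. Define
$$V_t=\lambda I+p_0\sum_{s<t}x_sx_s^\top,\qquad \check\theta_t^{(i)}=V_t^{-1}\Big(\lambda\bar\theta^{(i)}+p_0\sum_{s<t}x_sr_s^{(i)}\Big),\qquad U_t=\frac4m\sum_{i=1}^m\sum_{s\le t}\rho_s\big(\check\theta_s^{(i)}\big).$$
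Updating $U_t$ takes $m$ linear optimizations per round.

**Theorem 1.** For any base policy that sees only the rewards $r_t^{(0)}$, the following hold.

(a) For every $\theta^\star\in\mathbb R^d$, with probability at least $1-T^{-2}$, $\mathcal R(t)\le U_t$ for all $t\le T$.

(b) If $\theta^\star$ has any $\lambda$-smooth prior, then $\mathbb EU_T\le16\,\mathbb E\mathcal R(T)+32$.

The proof is in Appendix C. Part (a) uses only the convexity of $\rho_t$. For part (b), note that to the base policy, $\check\theta_t^{(i)}$ looks like a posterior sample with covariance enlarged by $1+1/k$. A $d$-dimensional Gaussian barely changes under such an enlargement once $k$ is of order $\sqrt d$.

**Remark 1.** Suppose we switch to OFUL as soon as $U_t>W_0$. By Theorem 1 and Markov's inequality, the worst-case regret is $O(W_0)$ and the typical regret is at most $17B'+C$. Here $B'$ is the typical regret of the base policy at noise variance $L+1$, and the pilot is not counted. This holds for changing action sets.

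## 4. A Meta-Algorithm for Arbitrary Base Policies

From now on $\mathcal X_t=\mathcal X$ is fixed and spans $\mathbb R^d$. Extra noise can then be offset by repeating actions. Let $\kappa\ge1$ be the least number such that some distribution on $\mathcal X$ has $\mathbb Exx^\top\succeq I/(\kappa d)$. The sphere has $\kappa=1$.

Fix a target guarantee $W$ with $20W_0\le W\le4T$. Put $P=20W_0^2/W$, so that $1\le P\le W_0$. Known ideas secure the guarantee at an additive cost of order $P$.

**Proposition 2.** For every policy $\mathcal A$ there is a policy $\mathcal A_W$ with $\mathsf W(\mathcal A_W)\le W/2$. At every $\|\theta^\star\|\le S$, its expected regret is at most twice that of $\mathcal A$, plus $CP$.

For a minimax guarantee, $P$ is itself of order $d\sqrt T$, which erases any advantage of $\mathcal A$. The next algorithm pays $P$ only after the data-driven bound has reached $P$.

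**Algorithm 1 (the corrected policy $\mathcal A^+$).**

1. Let $T_0=2\kappa d\lambda L$. If $T_0>P$, go to Step 4.
2. Collect the pilot estimate in at most $T_0$ rounds.
3. Play each action of $\mathcal A$ for $L+1$ rounds, and return to $\mathcal A$ the average of the corresponding $r_t^{(0)}$. Continue until $U_t>P$.
4. Run $\mathcal A_W$ from scratch for the remaining rounds.

**Theorem 2.** For every policy $\mathcal A$, we have $\mathsf W(\mathcal A^+)\le W$. Moreover, for all $\lambda$-smooth priors $\Pi$ simultaneously,
$$\mathsf B_\Pi(\mathcal A^+)\le2\,\mathsf B_\Pi(\mathcal A)+C\min\Big\{L\big(\mathsf B_\Pi(\mathcal A)+\kappa d\lambda\big),\ \frac{d^2T\log^2T}{W}\Big\}.$$

**Remark 2.** The algorithm knows $\lambda$ but not $\Pi$. It therefore inherits, up to the factor $L$, the performance of $\mathcal A$ on every neighborhood where $\mathcal A$ happens to do well. For polynomial $K$ this factor is polylogarithmic, in line with the small-action-set experiments of Luo and Bayati.

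## 5. A Matching Lower Bound

**Theorem 3.** There are absolute constants $c_\star,C_\star>0$ with the following property. Let $d$ and $N\ge4$ be even, and let $\Delta\ge d/\sqrt T$ satisfy
$$C_\star\sqrt{\frac{\log T}{d}}\le N^2\Delta\le c_\star. \tag{1}$$
Then there is a finite action set with $\kappa=1$ on which the following hold for $\theta^\star\sim\Pi_0$.

(a) $\mathsf B_{\Pi_0}(\mathrm{LinTS})\le C_\star d^2N^2\log^2T$.

(b) Every policy $\mathcal A$ satisfies
$$\mathbb P\Big[\mathcal R(T)\le\frac{c_\star d^2}{\Delta}\Big]\le\frac{32\,\mathsf W(\mathcal A)}{\Delta T}+\frac1T .$$

(c) For any policy, let $U$ be a function of the history with $\mathbb P_\theta[U<\mathcal R(T)]\le\delta$ for all $\|\theta\|\le2$. Then
$$\mathbb P\Big[\mathcal R(T)\le\frac{c_\star d^2}{\Delta}\ \text{ and }\ U<\frac{\Delta T}4\Big]\le8\delta+\frac1T .$$

At the smallest $\Delta$ allowed by (1), the regret in (b) exceeds that in (a) by a factor $\tilde\Omega(\sqrt d)$. The loss occurs on most draws from the prior. Part (c) shows that failures of unmodified LinTS cannot be identified from its data. Every valid bound is at least $\Delta T/4$ on most runs, including those where LinTS does well.

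**The action set.** Identify $\mathbb R^d$ with $\mathbb C^n$, where $n=d/2$. For a vector of angles $\psi$, let $x(\psi)=n^{-1/2}(e^{\mathrm i\psi_j})_{j\le n}$. Put
$$\omega=\frac\pi N,\qquad\tau=\tan\omega,\qquad\gamma=1-\frac{\sin\omega}\omega-2\Delta,\qquad\Gamma=\{0,2\omega,\dots,2(N-1)\omega\}^n .$$
For points $u^1,\dots,u^M\in(-1,1)^n$ chosen in Appendix A, let $\Psi=\{g+\arctan(\tau u^l):g\in\Gamma,\ l\le M\}$, with $\arctan$ applied coordinatewise. The action set is
$$\mathcal X=\{x(g):g\in\Gamma\}\ \cup\ \{(1-\gamma)x(\psi):\psi\in\Psi\}.$$
We call its two parts the *grid actions* and the *code actions*.

The idea is as follows. Rounding the angles of $\theta^\star$ to the grid loses an average of $n$ independent terms. This loss is predictable to within about $\omega^2/\sqrt d$, and $\gamma$ is set just below it. A code action then wins only if it matches the angles to accuracy about $\sqrt\Delta$. This is so unlikely under the prior that LinTS ignores the code. A policy with a guarantee must rule it out, and so must learn the angles to accuracy $\sqrt\Delta$ instead of $\omega$.

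Part (a) rests on a bound of independent interest. It extends the $\log^2T$ Bayesian rate for independent arms (Lai 1987) to LinTS on zonotopes.

**Proposition 3.** If the convex hull of $\mathcal X$ is a finite Minkowski sum $\sum_i[-w_i,w_i]$ with $w_i\ne0$, then $\mathsf B_{\Pi_0}(\mathrm{LinTS})\le C\log^2T\sum_i\sqrt d/\|w_i\|$.

To state the trade-off, consider all action sets with $\kappa=1$ and $\mathsf B_{\Pi_0}(\mathrm{LinTS})\le B$. Let $\mathsf P(B,W)$ be the supremum, over these sets, of $\inf\{\mathsf B_{\Pi_0}(\mathcal A):\mathsf W(\mathcal A)\le W\}$.

**Corollary 1.** Let $d\ge C\log T$ be even, $B\ge Cd^2\log^2T$, and $20W_0\le W\le c\,d^2T\log^2T/B$. Then
$$c\min\Big\{\frac{\sqrt d\,B}{\log^{5/2}T},\ \frac{d^2T}W\Big\}\le\mathsf P(B,W)\le C\min\Big\{\sqrt d\,B\log^{3/2}T,\ \frac{d^2T\log^2T}W\Big\}.$$

For larger $W$, Theorem 2 gives $\mathsf P(B,W)=O(B)$. Since $B$ may be any large power of $d$, the factor $\sqrt d$ is not an effect of the warm start.

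## 6. Conclusion

Course-correction can give any policy a minimax guarantee. On fixed action sets, its cost in typical regret is polylogarithmic when there are polynomially many actions, and it is $\tilde\Theta(\sqrt d)$ in general. The upper bounds use Gaussian noise of known variance, and the logarithmic factors are not tight. For changing action sets, Theorem 1 and the lower bound apply, but we have not determined the exact factor.

## Appendix A. Proof of Theorem 3

We choose $c_\star$ small and then $C_\star$ large. By (1), $d\ge(C_\star/c_\star)^2\log T$. We may therefore assume that $e^{-d/14}\le T^{-4}$, that $\Delta\ge4\omega^2\sqrt{\log T/d}$, and that $0<\gamma<1/2$. The uniform distribution on grid actions has second moment $I/d$, so $\kappa=1$. The lemmas below are proved in Appendix B.

**Step 1. Regular parameters and traps.** Almost every $\theta$ has a unique representation
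$$\theta_j=e^{\mathrm ig_j}a_j(1+\mathrm i\tau u_j),\qquad g\in\Gamma,\quad a_j>0,\quad |u_j|<1 .$$
Its angles are $\phi=g+\arctan(\tau u)$. Define
$$v=\frac1{\sqrt n}\sum_j|\theta_j|,\qquad\ell(\psi)=\frac1{\sqrt n}\sum_j|\theta_j|\big(1-\cos(\psi_j-\phi_j)\big),\qquad\beta_j=\frac{1-|u_j|}{1+\sqrt d\,|\theta_j|}.$$
Then $\langle x(\psi),\theta\rangle=v-\ell(\psi)$, and $x(g)$ is the best grid action. Also,
$$\langle x(g)-(1-\gamma)x(\psi),\theta\rangle=(1-\gamma)\ell(\psi)-\big(\ell(g)-\gamma v\big). \tag{2}$$
Call $\theta$ *regular* if it satisfies the following conditions.

- (R1) $\|\theta\|\le2$ and $\Delta/2\le\ell(g)-\gamma v\le6\Delta$.
- (R2) $\ell(\psi)\ge24\Delta$ for all $\psi\in\Psi$.
- (R3) $\prod_j\beta_j\ge e^{-6n}$.

For regular $\theta$, (2) shows that $x(g)$ is optimal and that the code action with angles $\psi$ has regret at least
$$\ell(\psi)/2-6\Delta\ \ge\ \ell(\psi)/4\ \ge\ 6\Delta. \tag{3}$$
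Call $\theta$ a *trap* if it satisfies (R1) and $u\in\{u^1,\dots,u^M\}$. Then $\phi\in\Psi$ and $\ell(\phi)=0$. By (2), every grid action has regret at least $\Delta/2$ at a trap.

**Lemma 1.** There is an absolute $C_1\ge1$ such that, for $M=\lfloor(C_1N\sqrt\Delta)^{-n}\rfloor$ and any $u^1,\dots,u^M$, we have $\Pi_0(\text{not regular})\le6T^{-4}$.

We fix this $M$, which is at least $1$ for small $c_\star$.

**Step 2. The regret of LinTS.** A regular $N$-gon of circumradius $n^{-1/2}$ is a sum of $N/2$ segments $[-w,w]$ with $\|w\|=n^{-1/2}\sin\omega$. By Proposition 3, LinTS on the grid alone has Bayesian regret at most $Cd^2N^2\log^2T$.

In that run, each $\tilde\theta_t$ has marginal law $\Pi_0$. So, outside an event of probability $12T^{-3}$, the parameter and all samples are regular. In that case the runs on the grid and on $\mathcal X$, coupled through the same randomness, have the same actions and the same regret. The exceptional event contributes $O(1)$ by Cauchy–Schwarz. This proves (a).

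**Step 3. Small regret reveals little about $u$.** Let $\sigma$ be the uniform probability measure on $(-1,1)^n$. Relative to counting measure in $g$, Lebesgue measure in $a$ and $\sigma$ in $u$, the prior has density
$$p(g,a,u)=(d/2\pi)^{n}\,e^{-d\|\theta\|^2/2}\prod_j(2\tau a_j).$$
As reference measure for the history, take its law under $\theta=0$. The joint density of parameter and history is then
$$F(u)=p(g,a,u)\exp\sum_t\Big(r_t\langle x_t,\theta\rangle-\tfrac12\langle x_t,\theta\rangle^2\Big).$$
Fix $g$, $a$ and the history. Since $\theta$ is affine in $u$, the function $\log F$ is a quadratic polynomial. Let $\bar F=\int F\,d\sigma$, and let $f=F(u)/\bar F$, evaluated at the true parameter.

**Lemma 2.** There is an absolute $C_2$ with the following property. If $\theta^\star$ is regular, $R\ge d^2N^2$ and $\mathcal R(T)\le R$, then $f\le\big(C_2\sqrt R/(dN)\big)^n$.

**Step 4. Traps imitate the prior.**

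**Lemma 3.** There are an absolute $C_3$ and points $u^1,\dots,u^M$ with the following property. Let $J=(C_3N\sqrt\Delta)^{-n}$. For every policy and every event $E$ determined by the history,
$$\mathbb P[E,\ f\le J]\le8\sup_{\theta\text{ trap}}\mathbb P_\theta[E]+52T^{-4}.$$

Take $R=c_\star d^2/\Delta$, which is at least $d^2N^2$ by (1). If $\sqrt{c_\star}\le1/(C_2C_3)$, the bound in Lemma 2 is at most $J$.

Let $E_0$ be the event that at least $T/2$ actions are grid actions. If $\theta^\star$ is regular and $\mathcal R(T)\le R$, then (3) allows at most $R/(6\Delta)\le T/2$ code actions, so $E_0$ holds. For every history event $E$, the three lemmas therefore give
$$\mathbb P[E,\ \mathcal R(T)\le R]\le8\sup_{\theta\text{ trap}}\mathbb P_\theta[E\cap E_0]+1/T. \tag{4}$$

At a trap, $E_0$ implies $\mathcal R(T)\ge\Delta T/4$. Hence $\mathbb P_\theta[E_0]\le4\mathsf W(\mathcal A)/(\Delta T)$, and (4) with $E$ the sure event proves (b). For $E=\{U<\Delta T/4\}$, we have $\mathbb P_\theta[E\cap E_0]\le\delta$ at every trap, and (4) proves (c). ∎

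## Appendix B. Proof of Lemmas for Theorem 3

### B.1. Proof of Lemma 1

Under $\Pi_0$, the variables $\varrho_j=\sqrt d\,|\theta_j|$ have density $\varrho e^{-\varrho^2/2}$, the angles $\phi_j$ are uniform, and all are independent. In particular, $\phi_j-g_j$ is uniform on $[-\omega,\omega]$.

*(R1).* Both $v$ and $\|\theta\|$ are 1-Lipschitz, with $\mathbb Ev=\sqrt\pi/2$ and $\mathbb E\|\theta\|\le1$. By Gaussian concentration, $1/2\le v\le\|\theta\|\le2$ except with probability $2e^{-d/14}\le2T^{-4}$.

Condition on moduli with this property. Then $\ell(g)$ has mean $(\gamma+2\Delta)v$, and its $j$th term lies in $[0,|\theta_j|\omega^2/(2\sqrt n)]$. Hoeffding's inequality gives
$$\mathbb P\big[\,|\ell(g)-(\gamma+2\Delta)v|>\Delta v\,\big]\le2e^{-n\Delta^2/(2\omega^4)}\le2T^{-4}.$$
Outside these events, $\ell(g)-\gamma v\in[\Delta v,3\Delta v]\subset[\Delta/2,6\Delta]$.

*(R2).* Fix $\psi$, and let $\chi$ be uniform on $[-\pi,\pi]$. We have $1-\cos\chi\ge2\chi^2/\pi^2$ and $\mathbb E\varrho^{-1/2}<\infty$. Markov's inequality for $e^{-n\ell(\psi)/(24\Delta)}$ therefore gives
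$$\mathbb P[\ell(\psi)<24\Delta]\le e^n\Big(\mathbb E\,e^{-\varrho(1-\cos\chi)/(24\sqrt2\,\Delta)}\Big)^n\le(C\sqrt\Delta)^n .$$
Take $C_1=\max\{1,eC\}$. Since $|\Psi|\le N^nM$, (R2) fails with probability at most $e^{-n}\le T^{-4}$.

*(R3).* Convexity of the tangent gives $1-|u_j|\ge1-|\phi_j-g_j|/\omega$, and the right side is uniform on $[0,1]$. Thus $\mathbb E\beta_j^{-1/2}\le2\,\mathbb E\sqrt{1+\varrho_j}\le4$. By Markov's inequality, (R3) fails with probability at most $4^ne^{-3n}\le T^{-4}$. ∎

### B.2. Proof of Lemma 2

Changing $u$ by $z\in\mathbb R^n$ changes $\theta$ by $Dz=(\mathrm ie^{\mathrm ig_j}\tau a_jz_j)_j$. Since $\log F$ is quadratic,
$$F(u+z)F(u-z)=F(u)^2e^{-Q(z)},\qquad Q(z)=d\|Dz\|^2+\sum_t\langle x_t,Dz\rangle^2 .$$
Let $\mathcal K=-\mathcal K$ be a set with $u+\mathcal K\subset[-1,1]^n$. Pairing $z$ with $-z$ and using the arithmetic–geometric mean inequality gives
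$$1/f\ \ge\ 2^{-n}\operatorname{vol}(\mathcal K)\,\exp\big(-\tfrac12\sup_{\mathcal K}Q\big). \tag{5}$$
It remains to find a large $\mathcal K$ on which $Q=O(n)$.

Put $\eta=dN/\sqrt R\le1$, and let $z$ be uniform on the box $\prod_j[-\eta\beta_j,\eta\beta_j]$. Because $a_j\le|\theta_j|$ and $\beta_j\le1$,
$$a_j\beta_j\le d^{-1/2},\qquad(a_j\beta_j)^2\le d^{-1/2}a_j(1-|u_j|).$$
The first bound gives $d\|Dz\|^2\le n$. The coordinates of $z$ are independent and centered, so for any angles $\psi,\psi'$ the second bound gives
$$\mathbb E_z\langle x(\psi)-x(\psi'),Dz\rangle^2\le\frac{3\tau^2\eta^2}d\cdot\frac1{\sqrt n}\sum_ja_j(1-|u_j|)\big(1-\cos(\psi_j-\psi_j')\big). \tag{6}$$

*Grid actions.* Let $x_t=x(\psi)$ and $\alpha_j=\psi_j-g_j$. Since $\alpha_j$ is a multiple of $2\omega$, the half-angle formula gives $\tau|\sin\alpha_j|\le1-\cos\alpha_j$. Therefore
$$\rho_t(\theta^\star)=\frac1{\sqrt n}\sum_ja_j(1-\cos\alpha_j-\tau u_j\sin\alpha_j)\ge\frac1{\sqrt n}\sum_ja_j(1-|u_j|)(1-\cos\alpha_j).$$
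As $\langle x(g),Dz\rangle=0$, (6) with $\psi'=g$ yields $\mathbb E_z\langle x_t,Dz\rangle^2\le3\tau^2\eta^2\rho_t(\theta^\star)/d$.

*Code actions.* Let $x_t=(1-\gamma)x(\psi)$ and $y(z)=\langle x(\phi),Dz\rangle$. Then
$$\langle x_t,Dz\rangle^2\le2y(z)^2+2\langle x(\psi)-x(\phi),Dz\rangle^2 .$$
By (6) and (3), the last term has mean at most $6\tau^2\eta^2\ell(\psi)/d\le24\tau^2\eta^2\rho_t(\theta^\star)/d$.

Summing over rounds gives $Q\le n+2Ty^2+Q_1$ on the box, where $Q_1$ is a positive semidefinite quadratic form. Using $\tau N\le4$,
$$\mathbb E_zQ_1\le24\tau^2\eta^2R/d=24(\tau N)^2d\le384d .$$

The part of the box where $Q_1\le768d$ is symmetric and convex, and it has at least half the volume. Under the uniform distribution on this part, the linear form $y$ has a symmetric log-concave law supported in $[-1,1]$. Hence $|y|\le T^{-1/2}$ on at least a fraction $T^{-1/2}$ of this part. Take that subset as $\mathcal K$. By (5) and (R3),
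$$f\le2\sqrt T\,\eta^{-n}e^{6n}e^{(n+2+768d)/2}.$$
Since $\log T\le n$, this is at most $(C_2/\eta)^n$. ∎

### B.3. Proof of Lemma 3

Draw $u^1,\dots,u^M$ independently from $\sigma$, and let $\sigma_M$ be their empirical measure.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1) with Sauer's lemma. For a class of VC dimension at most $h$, with probability at least $3/4$, every set $A$ in the class satisfies
$$\sigma(A)-\sigma_M(A)\le2\sqrt{\epsilon\,\sigma(A)},\qquad\epsilon=\frac{h\log(2M+1)+\log16}M .$$
This implies $\sigma_M(A)\ge\sigma(A)/2-2\epsilon$.

Apply the inequality to the sets $\{q>0\}$, where $q$ is a polynomial of degree at most two. We may take $h=\binom{n+2}2$. By (1), $\log M\le n\log d$, so $\epsilon\le Cn^4/M\le(CN\sqrt\Delta)^n$. Choose $C_3$ so that $\epsilon J\le e^{-n}\le T^{-4}$.

Let $\nu$ be the measure on parameters obtained from $\Pi_0$ by keeping the density $p$ and replacing $\sigma$ with $\sigma_M$. Its expectation over the points is $\Pi_0$, and (R1) does not depend on the points. By Markov's inequality and Lemma 1, each of the bounds
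$$\nu(\mathbb R^d)\le4,\qquad\nu(\text{(R1) fails})\le24T^{-4}$$
holds with probability at least $3/4$. Fix points for which both bounds and the VC inequality hold. This choice does not involve the policy.

For every $g$, $a$ and history, the sets $\{F>s\}$ belong to our class. Hence
$$\int F\,d\sigma_M\ge\int_0^{J\bar F}\sigma_M(F>s)\,ds\ge\frac12\int F\,\mathbf 1\{F\le J\bar F\}\,d\sigma-2\epsilon J\bar F .$$
Integrate over $g$, $a$ and the histories in $E$. The total integral of $\bar F$ is at most one, so
$$\int\mathbb P_\theta[E]\,d\nu(\theta)\ge\tfrac12\,\mathbb P[E,\ f\le J]-2T^{-4}.$$
Under $\nu$, almost every parameter satisfying (R1) is a trap. The left side is therefore at most $4\sup_{\theta\text{ trap}}\mathbb P_\theta[E]+24T^{-4}$. ∎

## Appendix C. Other Proofs

### C.1. Proof of Theorem 1

**Lemma 4.** Let $G$ be a nondegenerate Gaussian law on $\mathbb R^d$. Let $G'$ have the same mean and $1+1/k$ times its covariance. Then $G'(A)\le4G(A)+T^{-2}$ in each of the following cases:

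(i) $k\ge\sqrt{2d\log T}+2\log T$, and $A$ is any Borel set;

(ii) $k\ge3\log(KT^2)$, and $A$ is a union of at most $K$ open halfspaces.

*Proof.* We may assume $G=\mathcal N(0,I)$. Let $Z\sim G$.

(i) At the point $\sqrt{1+1/k}\,Z$,
$$\log\frac{dG'}{dG}=\frac{\|Z\|^2}{2k}-\frac d2\log\Big(1+\frac1k\Big)\le\frac{\|Z\|^2-d}{2k}+\frac d{4k^2}.$$
Laurent and Massart (2000, Lemma 1) give $\mathbb P[\|Z\|^2-d>2\sqrt{ds}+2s]\le e^{-s}$. With $s=2\log T$, the density ratio is at most $e^{5/4}<4$ outside a set of $G'$-measure $T^{-2}$.

(ii) We follow an argument of Nazarov (2003). Write the distinct halfspaces as $\{z:\langle w_i,z\rangle>b_i\}$ with $\|w_i\|=1$. If some $b_i\le0$, then $G(A)\ge1/2$ and the claim is trivial. Put $b=2\sqrt{\log(KT^2)}$. Discard the halfspaces with $b_i>b$, whose total $G'$-measure is at most $Ke^{-b^2/4}=T^{-2}$. If any remain, let $Y=\max_i\langle w_i,Z\rangle/b_i$ over them.

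For $0<y\le1$, the density of $Y$ is $\sum_ib_i\varphi(b_iy)q_i$, where $q_i=\mathbb P[Y\le y\mid\langle w_i,Z\rangle=b_iy]$. The outward prisms over the facets of $\{Y\le y\}$ are disjoint and have measures $\bar\Phi(b_iy)q_i$. So $\mathbb P[Y>y]\ge\sum_i\bar\Phi(b_iy)q_i$, and the hazard rate of $Y$ on $(0,1]$ is at most $b(1+b)\le2k$. Since $1-(1+1/k)^{-1/2}\le1/(2k)$, we get $\mathbb P[\sqrt{1+1/k}\,Y>1]\le e\,\mathbb P[Y>1]$. ∎

Now condition on $\theta^\star$ and on the entire run of the base policy. The noise in the pilot and in $r^{(1)},\dots,r^{(m)}$ is independent of these. Thus the processes $(\check\theta_t^{(i)}-\theta^\star)_t$ are centered Gaussian and independent across $i$. Their covariance at time $t$ is $V_t^{-1}/k$.

*(a)* Let $x_s^\star$ be an optimal action in round $s$. Since $\rho_s(\theta)\ge\langle x_s^\star-x_s,\theta\rangle$, with equality at $\theta^\star$,
$$\sum_{s\le t}\rho_s\big(\check\theta_s^{(i)}\big)\ge\mathcal R(t)+\sum_{s\le t}\langle x_s^\star-x_s,\check\theta_s^{(i)}-\theta^\star\rangle .$$
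The last sum is nonnegative with probability at least $1/2$. By Hoeffding's inequality, it is nonnegative for at least $m/4$ indices, except with probability $e^{-m/8}\le T^{-3}$. In that case $U_t\ge\mathcal R(t)$, because $\rho_s\ge0$. A union bound over $t$ proves (a).

*(b)* Condition instead on $\theta_0$ from Definition 1, on the seed of the base policy, and on $r_1^{(0)},\dots,r_{t-1}^{(0)}$. This determines the function $\rho_t$. The parameter is then Gaussian with covariance $V_t^{-1}$. The estimate $\check\theta_t^{(i)}$ is Gaussian with the same mean and covariance $(1+1/k)V_t^{-1}$.

Apply Lemma 4 to the sets $\{\rho_t>y\}$, integrate over $y\in[0,T]$, and remove the conditioning. This gives
$$\mathbb E\min\{\rho_t(\check\theta_t^{(i)}),T\}\le4\,\mathbb E\rho_t(\theta^\star)+1/T .$$
Also $\mathbb E\rho_t(\check\theta_t^{(i)})^2\le4\,\mathbb E\|\check\theta_t^{(i)}\|^2\le28$ and $(y-T)^+\le y^2/(4T)$. So removing the truncation adds at most $7/T$. Summing over $t$ and $i$ proves (b). ∎

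### C.2. Proof of Proposition 2

Let $W'=W/20\in[W_0,T]$ and $T_1=\lceil T(W_0/W')^2\rceil\le T$. The policy $\mathcal A_W$ has three stages.

1. Run OFUL for $T_1$ rounds and record the average reward $\bar r$.
2. Run $\mathcal A$ until the sum of $\bar r-r_s$ over its rounds exceeds $4W'$.
3. Run a fresh copy of OFUL.

Let $\|\theta^\star\|\le S$. Outside an event of probability $5T^{-2}$, all of the following hold:

- both OFUL runs obey Proposition 1;
- the average noise in Stage 1 has magnitude at most $2\sqrt{\log T/T_1}\le W'/T$;
- all partial sums of the noise in Stage 2 have magnitude at most $2\sqrt{T\log T}\le W'$.

Assume that they do. Stage 1 has regret at most $W_0\sqrt{T_1/T}\le\min\{2P,W_0\}$, and average regret at most $W'/T$. So $\bar r$ is within $2W'/T$ of the optimal reward, and the sum monitored in Stage 2 is within $3W'$ of the regret of $\mathcal A$.

Stage 3 thus begins only after $\mathcal A$ has incurred regret above $W'\ge W_0$. This bounds the total by $2P$ plus twice the regret of $\mathcal A$. If $\|\theta^\star\|\le2$, Stage 2 has regret at most $7W'+4$, so the total is at most $9W'+4$.

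The exceptional event adds at most $10\|\theta^\star\|/T$ in expectation. Both claims follow. ∎

### C.3. Proof of Theorem 2

By Carathéodory's theorem, the distribution defining $\kappa$ can be supported on $d^2$ actions. Multiply its weights by $\kappa d\lambda L$ and round up. This gives at most $T_0$ actions with $\sum xx^\top\succeq L\lambda I$. The least squares estimate, plus independent Gaussian noise, then has the law required of the pilot.

For $\|\theta^\star\|\le2$, Step 2 costs at most $4P$. By Theorem 1(a), Step 3 costs at most $P+8$ in expectation. With Proposition 2, $\mathsf W(\mathcal A^+)\le5P+8+W/2\le W$.

Now let $B=\mathsf B_\Pi(\mathcal A)$. If $T_0>P$, Proposition 2 gives typical regret at most $2B+CP$, which suffices. Otherwise Step 2 costs at most $5T_0\le5P$.

In Step 3, the averages given to $\mathcal A$ have unit noise variance. If never stopped, this step would therefore have typical regret $B'\le(L+1)B$. By Theorem 1(a), the stopped version costs at most $\min\{B',P+C\}$.

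Since $U_t$ is nondecreasing, Theorem 1(b) shows that Step 4 is reached with probability at most $(16B'+32)/P$. It uses fresh data, so Proposition 2 bounds its cost by $2B+C\min\{P,16B'+32\}+5$. Adding the three costs proves the theorem. ∎

### C.4. Proof of Proposition 3

Almost surely, $x_t=\sum_i\operatorname{sign}\langle w_i,\tilde\theta_t\rangle\,w_i$. The regret of a round is the sum of $2|\langle w_i,\theta^\star\rangle|$ over the generators that receive the wrong sign. Fix one generator $w$, and put
$$\mu=\langle w,\theta^\star\rangle,\qquad s_t^2=w^\top\Sigma_tw,\qquad z_t=|\langle w,\hat\theta_t\rangle|/s_t,\qquad q_t=\bar\Phi(z_t).$$
We show that $w$ contributes at most $C\log^2T/s_1$, where $s_1=\|w\|/\sqrt d\le1$. Write $\mathbb E_t$ for expectation given the actions and rewards before round $t$.

*Regret in one round.* Under $\mathbb E_t$, the vectors $\theta^\star$ and $\tilde\theta_t$ are independent with the same law. By symmetry, take $\langle w,\hat\theta_t\rangle\ge0$. The expected contribution of $w$ is
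$$2\big(q_t\,\mathbb E_t\mu^++(1-q_t)\,\mathbb E_t\mu^-\big)=2s_t\varphi(z_t)\le4(1+z_t)\,s_tq_t(1-q_t). \tag{7}$$

*Information in one round.* Write $\tilde\theta_t=\hat\theta_t+\xi\,\Sigma_tw/s_t+\zeta$, where $\xi$ is standard normal, $\zeta$ is independent of $\xi$, and $\langle w,\zeta\rangle=0$. Given $\zeta$, every term of
$$\langle x_t,\Sigma_tw\rangle=\sum_i\operatorname{sign}\langle w_i,\tilde\theta_t\rangle\,\langle w_i,\Sigma_tw\rangle$$
is nondecreasing in $\xi$. The terms therefore have nonnegative covariances, and the variance of the sum is at least that of the term for $w$. This gives $\mathbb E_t\langle x_t,\Sigma_tw\rangle^2\ge4q_t(1-q_t)s_t^4$.

The Sherman–Morrison formula gives $s_t^2-s_{t+1}^2\ge\frac12\langle x_t,\Sigma_tw\rangle^2$. By convexity of $y\mapsto y^{-1/2}$,
$$\mathbb E_t\Big[\frac1{s_{t+1}}-\frac1{s_t}\Big]\ge\frac{\mathbb E_t[s_t^2-s_{t+1}^2]}{2s_t^3}\ge s_tq_t(1-q_t). \tag{8}$$

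*Summing.* Let $\bar z=2\sqrt{\log T}$. By the equality in (7), rounds with $z_t>\bar z$ contribute at most $1$ in total. Let $t'$ be the last round with $z_{t'}\le\bar z$, which exists because $z_1=0$. As $1/s_t$ is nondecreasing, (7) and (8) bound the contribution of the other rounds by $4(1+\bar z)\,\mathbb E[1/s_{t'+1}]$.

We always have $1/s_{t'+1}\le\sqrt T/s_1$ and $s_{t'+1}^2\ge s_{t'}^2/2$. With probability at least $1-1/T$, we also have $|\langle w,\hat\theta_t\rangle-\mu|\le\bar zs_t$ for all $t$, and then $|\mu|\le2\bar zs_{t'}$. Since $\mu/s_1$ is standard normal,
$$\mathbb E\frac1{s_{t'+1}}\le\mathbb E\min\Big\{\frac{3\bar z}{|\mu|},\frac{\sqrt T}{s_1}\Big\}+\frac1{s_1}\le\frac{C\bar z\log T}{s_1}.$$
Multiplying by $4(1+\bar z)$ gives the claim. ∎

### C.5. Proof of Corollary 1

The upper bound is Theorem 2 with $\lambda=d$ and $\kappa=1$, since $L\le C\sqrt d\log^{3/2}T$ and $B\ge d^2$.

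For the lower bound, let $N$ be the largest even integer with $C_\star d^2N^2\log^2T\le B$. Then $N\ge4$ and $N^2\ge cB/(d^2\log^2T)$. Put
$$\Delta=\max\Big\{\frac{C_\star}{N^2}\sqrt{\frac{\log T}d},\ \frac{128W}T\Big\}.$$
The hypotheses imply (1) and $\Delta\ge d/\sqrt T$. By Theorem 3(a), LinTS has Bayesian regret at most $B$. By Theorem 3(b), every policy with worst-case regret at most $W$ has $\mathcal R(T)>c_\star d^2/\Delta$ with probability at least $1/2$. Substituting $\Delta$ completes the proof. ∎
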